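\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,tcolorbox,hyperref}
\tcbset{colback=white}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\Inf}{\mathrm{I}}
\newcommand{\hb}{\mathrm{H}_{\mathrm{b}}}
\newcommand{\LD}{\mathtt{L}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\srch}{\mathsf{search}}
\newcommand{\Full}{\mathsf{Full}}
\newcommand{\opt}[1]{\mathsf{opt}_{\phi}^{\mathrm{#1}}}
\newcommand{\price}[1]{\mathsf{price}^{\mathrm{#1}}}

\begin{document}
\title{Online Multiclass Classification with Arbitrary Feedback:\\ A Formula for the Price}
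\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner predicts one of $k$ labels and then receives a signal. The signal is an arbitrary known function of the learner's action and the true label, and it reveals at least whether the prediction was right. How many times more mistakes must this learner make than one who sees the label? Filmus, Hanneke, Mehalel and Moran ['24] showed that for randomized learners with bandit feedback the answer is $\Theta(k)$, and asked about other types of feedback.

We answer the question for all such feedback models at once. We define a parameter $\kappa$ by an optimization over a single round, and prove that the worst-case price, over all concept classes, is between $\Omega(\kappa)$ and $O(\kappa(\log\log k)^3)$. The two bounds match up to a constant whenever $\kappa\ge k^{\Omega(1)}$, which includes bandit feedback. In general, one factor of $\log\log k$ is necessary. Earlier techniques leave a gap of $\log k$, which is polynomial in the length of the output when labels are strings or vectors.

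The formula shows that the price is not determined by the number of guesses needed to identify a label. We also show that, in contrast with bandit feedback, both adaptivity and the lack of randomness can increase the mistake bound of a concept class exponentially.
\end{abstract}

\section{Introduction}
Between seeing the true label and hearing only ``right'' or ``wrong'' lie many natural forms of supervision. A learner may be told that its guess was too high, where its answer first went wrong, or how far it was from the truth. It may also be allowed to inspect a few coordinates of a structured label. Filmus, Hanneke, Mehalel and Moran~\cite{FHMM} studied the roles of information, adaptivity and randomness under bandit feedback, in the mistake bound model. They closed by proposing the same study for comparison feedback and for other natural types of feedback. We carry it out for an arbitrary feedback function.

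\subsection{Main questions and results}
Let $\cY$ be a set of $k\ge2$ labels. A \emph{feedback model} consists of a finite set $\cA$ of actions and a function $\phi$ on $\cA\times\cY$. Each action $a$ includes a prediction $\hat y(a)$, and every label is predicted by some action. A learner that plays $a$ when the label is $y$ observes only $\phi(a,y)$. We assume that it can tell whether it was right:
\begin{equation}\label{eq:right}
\phi(a,y)=\phi(a,\hat y(a))\quad\text{only if}\quad y=\hat y(a).
\end{equation}
Often $\cA=\cY$. A larger action set lets the learner also choose what to observe.

Let $\cH\subset\cY^\cX$ be a concept class. Its Littlestone dimension $\LD(\cH)$ is its optimal deterministic mistake bound with full information~\cite{Lit,DSBS}. Let $\opt{obl}(\cH)$ be the optimal expected mistake bound of a randomized learner with feedback $\phi$, on realizable sequences fixed in advance. The \emph{price} of $\phi$ is
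\[
\price{obl}(\phi)=\sup_{\cH:\ 0<\LD(\cH)<\infty}\frac{\opt{obl}(\cH)}{\LD(\cH)}.
\]
All constants hidden by asymptotic notation are absolute. In particular, they do not depend on $\phi$.

\subsubsection{Information}
\begin{tcolorbox}\centering
Given a feedback function, how can its price be computed?
\end{tcolorbox}

A natural candidate is $\srch(\phi)$, the expected number of wrong guesses needed to find a single hidden label. Formally, this is $\opt{obl}$ of the class of constant functions. The technique of Auer and Long~\cite{AL} gives
\begin{equation}\label{eq:old}
\srch(\phi)\le\price{obl}(\phi)\le O(\srch(\phi)\log k);
\end{equation}
see Section~\ref{sec:rand}. The main theorem of~\cite{FHMM} implies that for bandit feedback the left inequality is tight up to a constant.

In general, $\srch(\phi)$ does not determine the price. Suppose first that labels are points in the plane, and the learner is told its distance from the true label. Suppose next that labels are pairs, and the learner may inspect one coordinate. In both models $\srch(\phi)\le3$. We will see that the first price can be $\Omega(\log k/\log\log k)$, while the second is polynomial in $\log\log k$.

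The right quantity compares what a mistake teaches under $\phi$ with what it teaches under full information. Let $\tau$ be a distribution on $\cY$ that is not a point mass, and let $Y\sim\tau$. Write $\err_\tau(a)=\Pr[Y\ne\hat y(a)]$, and let $\Ent_\tau(a)$ be the entropy of $\phi(a,Y)$ in nats. Define
\[
\cost(\tau)=\min_{a\in\cA}\frac{\err_\tau(a)}{\Ent_\tau(a)},\qquad
s(\tau)=\ln\frac1{\tau_{(2)}},
\]
where $\tau_{(2)}$ is the second largest probability in $\tau$. Thus $\cost(\tau)$ is the number of mistakes paid per nat under $\phi$. With full information, a learner that predicts the most likely label gains at least $s(\tau)$ nats from every mistake. Our parameter is
\begin{equation}\label{eq:kappa}
\kappa(\phi)=\sup_\tau\ s(\tau)\cdot\cost(\tau).
\end{equation}
It involves no concept class and no horizon. It always lies in $[1/2,2k]$. Let $J(\phi)$ be the least integer $J\ge1$ for which $(4\kappa(\phi))^{2^J}\ge k$, and note that $J(\phi)\le1+\log_2\log_2k$.

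\begin{theorem}[Full information vs.\ arbitrary feedback]\label{thm:main}
For every feedback model $\phi$ and every concept class $\cH$,
\[
\opt{obl}(\cH)=O\bigl(\kappa(\phi)\,J(\phi)^3\cdot\LD(\cH)\bigr).
\]
Conversely, for every feedback model $\phi$ there is a finite concept class $\cH$ with $\LD(\cH)\ge1$ and
\[
\opt{obl}(\cH)=\Omega\bigl(\kappa(\phi)\cdot\LD(\cH)\bigr).
\]
\end{theorem}

So $\kappa$ determines the price of every feedback model up to a power of $\log\log k$. If $\kappa\ge k^c$ for a constant $c>0$, then $J$ is bounded and the price is $\Theta(\kappa)$. The factor $J^3$ cannot be replaced by $o(J)$, by Theorem~\ref{thm:adap} below. We do not know the optimal exponent.

\paragraph{The agnostic setting.} We prove the upper bound for all pattern classes. The sequences that some $h\in\cH$ labels with at most $r$ errors form a pattern class with full-information mistake bound $O(\LD(\cH)+r)$~\cite[Theorem~5.3]{FHMM}. Given $r$, they can therefore be learned with $O(\kappa J^3(\LD(\cH)+r))$ expected mistakes.

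\subsubsection{Adaptivity}
An adaptive adversary may react to the learner's past actions. Following~\cite{FHMM}, we distinguish two requirements. Under \emph{strong} realizability, the labels used by the adversary must agree with one concept. Under \emph{weak} realizability, which is the default in~\cite{FHMM}, only the feedback must. We write $\opt{strong}$ and $\opt{weak}$ for the optimal mistake bounds. For bandit feedback, all three adversaries lead to the price $\Theta(k)$.

\begin{tcolorbox}\centering
Does the price of a feedback model depend on the adversary?
\end{tcolorbox}

\begin{theorem}[Oblivious vs.\ adaptive adversaries]\label{thm:adap}
The upper bound of Theorem~\ref{thm:main} also holds for $\opt{strong}(\cH)$. It fails for $\opt{weak}$: for infinitely many $k$ there are a feedback model with $\kappa(\phi)\le2$ and a concept class $\cI$ with $\LD(\cI)=1$ such that
\[
\opt{obl}(\cI)=\Theta(\log\log k),\qquad
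\opt{weak}(\cI)=\Omega\Bigl(\frac{\log k}{\log\log k}\Bigr).
\]
\end{theorem}

The model is the one above in which labels are pairs.

\subsubsection{Randomness}
Let $\opt{det}$ and $\price{det}$ denote the mistake bound and the price for deterministic learners. Under bandit feedback, the deterministic mistake bound is at most roughly the square of the randomized one~\cite{FHMM}.

\begin{tcolorbox}\centering
How much can randomness help under an arbitrary feedback model?
\end{tcolorbox}

\begin{theorem}[Randomized vs.\ deterministic learners]\label{thm:rand}
For every $\phi$ and $\cH$,
\[
\price{det}(\phi)=O\bigl(\price{obl}(\phi)\log k\bigr),\qquad
\opt{det}(\cH)=O\bigl(\opt{obl}(\cH)^2\log k\bigr).
\]
The logarithm in the second bound cannot be dropped: the class of Theorem~\ref{thm:adap} has $\opt{det}(\cI)=\Omega(\log k)$.
\end{theorem}

The upper bounds here adapt the argument of~\cite{AL}. The first is tight for bandit feedback~\cite{Long,Gen,FHMM}.

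\subsection{Bounds for specific feedback models}
Table~\ref{tab} lists some consequences, which are proved in Section~\ref{sec:examples}. The first row recovers the bound of~\cite{FHMM} for oblivious adversaries. The second is the model that they singled out. In the fourth row, the upper bound in \eqref{eq:old} is at least of order $N\log q$ for every $m$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
Labels & Feedback & $\price{obl}$\\ \hline
$[k]$ & right or wrong & $\Theta(k)$\\
$[k]$ & $<$, $=$ or $>$ & $\Theta(\log k)$\\
$[q]^N$ & position of the first error & $\Theta(Nq)$\\
$[q]^N$ & right or wrong, and $m$ chosen coordinates & $\Omega(\frac Nm)$ and $O(\frac Nm\log^3(2N\log_2 q))$\\
a circle and its center & Euclidean distance & $\Omega(\frac{\log k}{\log\log k})$ and $O(\log k)$\\ \hline
\end{tabular}
\caption{The prices of five feedback models. In the last row, $k-1$ labels lie on a circle.}
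\label{tab}
\end{table}

\subsection{Technical overview}
The main work is the upper bound of Theorem~\ref{thm:main}. Let $d=\LD(\cH)$. The reduction in~\cite{FHMM} creates $k^d$ experts, each guessing the labels on which a full-information learner errs. Learning $n$ arbitrary experts costs $\Omega(\log n)$ mistakes under any feedback, so this route cannot give a price below $\log k$. It charges $\ln k$ nats for every guess, even when only a few labels are plausible.

We pass to the dual game, where the learner knows the posterior $\tau$ of the current label. We group labels by the order of magnitude of $\ln(1/\tau(y))$, which gives $J$ scales. The proof then has two parts.
\begin{enumerate}
\item \emph{A budget for each scale.} For the scale $\ell$, imagine a full-information learner that is trained only on rounds whose label had posterior probability at least $e^{-\ell}$. We cannot run it, since we do not see the labels. But its state changes at most $d$ times, and each change has a description of $O(\ell)$ nats. So over the whole game, the feedback carries only about $d\ell$ nats about its predictions.
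\item \emph{Progress in each round.} We show that some action spends at least $\Omega(\ell/(\kappa J^2))$ nats per mistake from the budget of some scale $\ell$.
\end{enumerate}
Summing over the scales gives $O(d\kappa J^3)$ mistakes.

The difficulty is in the second part. The definition of $\kappa$ gives an action that is informative when the label is known to come from one scale. Labels of higher scales may produce the same signals and hide that information. We show that whenever they do, a different budget can be charged.

For the lower bound, we use either a single repeated instance or a random code drawn from $\tau$.

\subsection{Related work}
\subsubsection{The price of partial feedback}
The deterministic price of bandit feedback is $\Theta(k\log k)$~\cite{AL,Long,Gen}. The randomized question was raised in~\cite{DH}, and its single-label version was settled in~\cite{FHMM}. Feedback of the form ``too high or too low'' goes back at least to~\cite{ALMW}. The upper bound for comparisons in Table~\ref{tab} can also be obtained by running the scheme of~\cite{AL} with a weighted median. Combinatorial dimensions for several models with multiple correct labels appear in~\cite{RST,SFLT,PMB}. We are not aware of an earlier result that improves on \eqref{eq:old} for general feedback functions.

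In the PAC setting, learning from query feedback is studied in~\cite{HMS}, and the sample complexity under bandit feedback is characterized up to logarithmic factors in~\cite{HMMS}. The algorithm of~\cite{HMMS} learns shorter and shorter lists of labels. Our nested lists are related in spirit, although they are read off a posterior and the learners attached to them are hidden.

\subsubsection{Information-theoretic methods}
Choosing actions by their ratio of loss to information is the idea of information-directed sampling~\cite{RV}. Bayesian arguments of this kind were turned into worst-case bounds by minimax duality in~\cite{BDKP,LS}. Lattimore~\cite{Lat} showed that an information ratio determines the exponent of the horizon in the minimax regret of a partial monitoring game. Our bounds have no horizon, and the issue is their dependence on the game. What we add is the use of a separate entropy budget at each scale, supplied by the Littlestone dimension.

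Our lower bound uses a default label, as in the examples of~\cite{DSBS}. Lemma~\ref{lem:repeat} is a standard argument from query learning; see e.g.~\cite{Heg}.

\section{Preliminaries}
A \emph{pattern class} $\cP$ is a nonempty set of finite sequences over $\cX\times\cY$ that is closed under taking subsequences. A concept class is identified with the set of sequences consistent with one of its concepts. We write $\LD(\cP)$ for the optimal deterministic full-information mistake bound, and $\Full$ for a learner attaining it. Its prediction on $x$ after seeing the sequence $V$ is $\Full(V,x)$. We use closure under subsequences only through the following fact.
\begin{equation}\label{eq:short}
\text{If $V$ is a subsequence of a pattern in $\cP$ and $\Full$ errs at every step of $V$, then $|V|\le\LD(\cP)$.}
\end{equation}

In round $t$, the adversary chooses $(x_t,y_t)$ and reveals $x_t$. The learner draws an action $a_t$, observes $f_t=\phi(a_t,y_t)$, and makes a mistake if $\hat y(a_t)\ne y_t$. A learner maps each finite history of instances, actions and signals to a distribution on $\cA$.

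A deterministic adversary has a finite horizon and chooses $(x_t,y_t)$ as a function of $a_1,\dots,a_{t-1}$. It is \emph{strongly realizable} if every sequence it can produce is in $\cP$. It is \emph{oblivious} if, in addition, it ignores the actions. For a concept class, it is \emph{weakly realizable} if in every round $y_t=h(x_t)$ for some $h$ consistent with $f_1,\dots,f_{t-1}$. Randomized adversaries are mixtures of deterministic ones. For every concept class,
\[
\LD(\cH)/2\le\opt{obl}(\cH)\le\opt{strong}(\cH)\le\opt{weak}(\cH)\le\opt{det}(\cH).
\]
The first inequality holds even with full information.

An action $a$ partitions $\cY$ into \emph{cells}, the level sets of $\phi(a,\cdot)$. The cell containing $y$ is $C_a(y)$. By \eqref{eq:right}, $\{\hat y(a)\}$ is a cell. The others are the \emph{wrong cells} of $a$. Given a distribution $\tau$, we let $y_0$ be a most likely label, called the \emph{mode}, and put $\epsilon=1-\tau(y_0)$. Every action has $\err_\tau(a)\ge\epsilon$.

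We write $\Inf$ for mutual information, $\hb$ for binary entropy in nats, $\psi(u)=u\ln(1/u)$, and $\ln^+=\max\{\ln,0\}$. Recall that $\psi(u)\le\hb(u)\le\psi(u)+u$. We use the inequalities of Gibbs, Pinsker, Fano and Han~\cite{CT}.

\begin{lemma}\label{lem:range}
If $0<\epsilon\le1/2$, then $\cost(\tau)\le1/\ln(1/\epsilon)$. Moreover, $1/2\le\kappa(\phi)\le2k$.
\end{lemma}
\begin{proof}
Predicting the mode gives entropy at least $\psi(\epsilon)$, which proves the first claim. The uniform distribution on two labels shows that $\kappa\ge1/2$. For the upper bound, note that $\tau_{(2)}\ge\epsilon/k$. If $\epsilon\le1/2$, the first claim gives $s(\tau)\cost(\tau)\le1+\log_2k\le2k$. Otherwise, predicting the second most likely label gives entropy at least $\tau_{(2)}s(\tau)$, so $s(\tau)\cost(\tau)\le1/\tau_{(2)}\le2k$.
\end{proof}

\begin{lemma}\label{lem:repeat}
Suppose that every action has a wrong cell of $\tau$-mass at least $1-\delta$. Draw $Y\sim\tau$, and repeat one instance with the label $Y$ for $T=\lfloor1/(2\delta)\rfloor$ rounds. Then every learner makes at least $T/2$ mistakes in expectation.
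\end{lemma}
\begin{proof}
We may assume that the learner is deterministic. Consider the $T$ actions it plays when each is answered by its heavy wrong cell. With probability at least $1-T\delta\ge1/2$, the label $Y$ lies in all these cells, and then the learner errs $T$ times.
\end{proof}

\section{The dual game}\label{sec:dual}
In the dual game, a finitely supported distribution over deterministic strongly realizable adversaries is announced first. The learner then plays against a sample from it.

\begin{lemma}\label{lem:dual}
Suppose that for every such distribution some learner makes at most $M$ mistakes in expectation. Then $\opt{strong}(\cP)\le M$.
\end{lemma}
\begin{proof}
A finite set of adversaries can produce only finitely many histories. By von Neumann's minimax theorem, some mixture of deterministic learners makes at most $M$ expected mistakes against each adversary in the set. This mixture is equivalent to a randomized learner, which draws each action from its conditional law given the history.

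The space of randomized learners is a product of simplices, so it is compact. The expected number of mistakes against a fixed adversary is a polynomial in finitely many coordinates. Hence the learners for which it is at most $M$ form a closed set. Any finitely many of these sets intersect, and so all of them do.
\end{proof}

\subsection{An information budget}
Fix a distribution over adversaries and a deterministic learner. Let $d=\LD(\cP)<\infty$, and let $M<\infty$ be the expected number of mistakes. Write $F_t=(x_1,f_1,\dots,x_{t-1},f_{t-1},x_t)$ for the learner's view before it acts in round $t$. Once the adversary has stopped, the view records this, and later rounds contribute zero to all sums. All random variables have finite support.

Let $B_t\subset\cY$ be a list determined by $F_t$. The \emph{hidden copy} attached to these lists is defined as follows. Its state $V_1$ is the empty sequence, and its prediction in round $t$ is $Z_t=\Full(V_t,x_t)$. If $y_t\in B_t$ and $y_t\ne Z_t$, then $V_{t+1}$ is obtained by appending $(x_t,y_t)$ to $V_t$. Otherwise $V_{t+1}=V_t$. The learner does not observe $V_t$ or $Z_t$, but it knows their conditional law given $F_t$.

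\begin{lemma}\label{lem:budget}
Suppose that $|B_t|\le K$ always, and let $0<\gamma\le1/2$. Then
\[
\sum_t\Pr[y_t\in B_t,\ y_t\ne Z_t]\le d,\qquad
\sum_t\Inf(Z_t;f_t\mid F_t)\le d\ln\frac K\gamma+2\gamma M.
\]
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:short}. For the second, let $\Delta_t=y_t$ if the copy is updated in round $t$, and $\Delta_t=\bot$ otherwise. The state $V_{t+1}$ is a function of $V_t$, $F_t$ and $\Delta_t$, and the view $F_{t+1}$ determines $(F_t,f_t)$. Therefore
\begin{align*}
\Ent(V_{t+1}\mid F_{t+1})
&\le\Ent(V_t\mid F_t,f_t)+\Ent(\Delta_t\mid V_t,F_t,f_t)\\
&=\Ent(V_t\mid F_t)-\Inf(V_t;f_t\mid F_t)+\Ent(\Delta_t\mid V_t,F_t,f_t).
\end{align*}
Since $V_1$ is constant and $Z_t$ is a function of $(V_t,F_t)$, summing over $t$ gives
\[
\sum_t\Inf(Z_t;f_t\mid F_t)\le\sum_t\Ent(\Delta_t\mid V_t,F_t,f_t).
\]
By \eqref{eq:right}, the pair $(F_t,f_t)$ determines whether the learner was right. If it was, then $y_t$ is known, and $\Delta_t$ is determined by $V_t$. If it was not, apply Gibbs' inequality with weight $1-\gamma$ on $\bot$ and weight $\gamma/K$ on each label of $B_t$. This gives
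\[
\Ent(\Delta_t\mid V_t,F_t,f_t)\le\Pr[\Delta_t\ne\bot]\ln\frac K\gamma+\Pr[\hat y(a_t)\ne y_t]\ln\frac1{1-\gamma}.
\]
Sum over $t$, using the first claim and $\ln\frac1{1-\gamma}\le2\gamma$.
\end{proof}

\section{Progress in a single round}\label{sec:round}
Write $\kappa=\kappa(\phi)$ and $J=J(\phi)$, and set
\[
\Lambda=10^5\kappa J^2,\qquad \ell_j=2^j\ln\Lambda\quad(0\le j\le J).
\]
Since $\Lambda\ge4\kappa$, we have $\ell_J\ge\ln k$. For a distribution $\tau$ with mode $y_0$, define nested lists
\[
B_j(\tau)=\{y_0\}\cup\{y:\tau(y)\ge e^{-\ell_j}\}\quad(0\le j<J),\qquad B_J(\tau)=\cY.
\]
They satisfy $|B_j(\tau)|\le e^{\ell_j}$. This section proves the following lemma, in which $Z_1,\dots,Z_J$ play the role of hidden copies.

\begin{lemma}\label{lem:round}
Let $Y\sim\tau$, where $0<\tau_{(2)}<1/\Lambda$. Let $Z_1,\dots,Z_J$ be random labels, jointly distributed with $Y$, such that
\begin{equation}\label{eq:accurate}
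\Pr[Y\in B_j(\tau),\ Y\ne Z_j]\le\epsilon/\Lambda\qquad\text{for all }j\in[J].
\end{equation}
Then there are an action $a$ and an index $j\in[J]$ such that
\[
\Inf(Z_j;\phi(a,Y))\ge\err_\tau(a)\cdot\ell_j/\Lambda.
\]
\end{lemma}

Under these assumptions $B_0(\tau)=\{y_0\}$. So the \emph{layers} $S_j=B_j(\tau)\setminus B_{j-1}(\tau)$, for $j\in[J]$, partition $\cY\setminus\{y_0\}$. Every label in $S_j$ has probability less than $e^{-\ell_j/2}$.

We need two lower bounds on mutual information, which are proved in Section~\ref{sec:technical}. The first is useful when cells are small, and the second when the signal is fairly balanced.

\begin{lemma}\label{lem:small}
Under the assumptions of Lemma~\ref{lem:round}, suppose that $\tau(S_j)\ge\beta\epsilon$, where $8/\Lambda\le\beta\le1$. Then there is a set $G\subset S_j$ with $\tau(G)\ge\beta\epsilon/2$ such that for every action $a$,
\[
2\,\Inf(Z_j;\phi(a,Y))\ge\sum_{y\in G}\tau(y)\ln^+\frac{\beta}{44\,\tau(C_a(y))}.
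\]
\end{lemma}

\begin{lemma}\label{lem:balanced}
Let $Y\sim\tau$, and let $U$ be a union of cells of $a$ with $0<\tau(U)\le1/2$. If a random label $Z$ satisfies $\Pr[Z\ne Y]\le\tau(U)/10$, then $\Inf(Z;\phi(a,Y))\ge\tau(U)/4$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Write $I_j(a)=\Inf(Z_j;\phi(a,Y))$, and let $\eta=1/(2400J)$. Call a layer $S_j$ \emph{high} if $\ell_j\ge88\kappa J$. We consider three cases.

\paragraph{Case 1: some high layer $S_j$ has mass at least $\eta\epsilon/J$.}
Apply Lemma~\ref{lem:small} with $\beta=\eta/J=1/(2400J^2)$. This is allowed, because $\kappa\ge1/2$ gives $8/\Lambda\le\beta$. Let $m=\tau(G)$, so that $\beta\epsilon/2\le m\le\epsilon$.

Let $\sigma$ be the distribution that agrees with $\tau$ on $G$ and puts the remaining mass $1-m$ on $y_0$. Then $y_0$ is a mode of $\sigma$, every action has $\err_\sigma\ge m$, and $s(\sigma)\ge\ell_j/2$. By \eqref{eq:kappa}, some action $a$ satisfies
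\begin{equation}\label{eq:high}
\Ent_\sigma(a)\ge\err_\sigma(a)\,\frac{\ell_j}{2\kappa}\ge44Jm.
\end{equation}

We now bound $\Ent_\sigma(a)$ from above. Let $\rho$ be the mixture that gives weight $m/(2\epsilon)$ to $\tau$ and the remaining weight to the point mass at $y_0$. Then $\rho(y_0)=1-m/2$, and $\rho\ge\beta\tau/4$ pointwise. By Gibbs' inequality and Lemma~\ref{lem:small},
\begin{align*}
\Ent_\sigma(a)\le\sum_y\sigma(y)\ln\frac1{\rho(C_a(y))}
&\le m+\sum_{y\in G}\tau(y)\ln\frac4{\beta\,\tau(C_a(y))}\\
&\le2I_j(a)+m\Bigl(1+\ln\frac{176}{\beta^2}\Bigr).
\end{align*}
The expression in parentheses is at most $22+4\ln J\le22J$. By \eqref{eq:high}, the last term is therefore at most $\Ent_\sigma(a)/2$, and so $I_j(a)\ge\Ent_\sigma(a)/4$.

Finally, $\err_\sigma(a)\ge(m/\epsilon)\,\err_\tau(a)$. This is an equality if $a$ predicts $y_0$, and otherwise it holds because $\sigma\le\tau$ outside $y_0$. Combining these bounds,
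\[
I_j(a)\ge\frac14\cdot\frac\beta2\,\err_\tau(a)\cdot\frac{\ell_j}{2\kappa}
=\frac{\err_\tau(a)\,\ell_j}{38400\,\kappa J^2}\ge\frac{\err_\tau(a)\,\ell_j}{\Lambda}.
\]

\paragraph{Case 2: Case 1 fails, and some action $a$ has a union of cells $U$ with $20\eta\,\err_\tau(a)\le\tau(U)\le1/2$.}
The high layers have total mass at most $\eta\epsilon<\epsilon$, so some layer is not high. Let $S_j$ be the last such layer. Then $\tau(\cY\setminus B_j(\tau))\le\eta\epsilon$, and \eqref{eq:accurate} gives
\[
\Pr[Z_j\ne Y]\le\eta\epsilon+\epsilon/\Lambda\le2\eta\,\err_\tau(a)\le\tau(U)/10.
\]
By Lemma~\ref{lem:balanced} and the inequality $\ell_j<88\kappa J$,
\[
I_j(a)\ge5\eta\,\err_\tau(a)=\frac{\err_\tau(a)}{480J}\ge\frac{\err_\tau(a)\,\ell_j}{42240\,\kappa J^2}\ge\frac{\err_\tau(a)\,\ell_j}{\Lambda}.
\]

\paragraph{Case 3: both previous cases fail.}
We first record two consequences. We must have $\epsilon>1/2$, since otherwise an action predicting $y_0$, with $U=\cY\setminus\{y_0\}$, would fall under Case~2. Also, no action has a union of cells with mass in $[20\eta,1/2]$. It follows that every action has a \emph{dominant} cell, of mass more than $1-20\eta$. Indeed, if all its cells had mass at most $1/2$, then all would have mass below $20\eta$, and adding them one at a time would give a union with mass in $[20\eta,40\eta]$. So some cell has mass above $1/2$, and its complement has mass below $20\eta$.

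Choose a layer with $\tau(S_j)\ge\epsilon/J$, and apply Lemma~\ref{lem:small} with $\beta=1/J$. We obtain a set $G$ with $\tau(G)\ge1/(4J)$. This time, let $\sigma$ be $\tau$ conditioned on $G$. Since $e^{\ell_j/4}\ge\sqrt\Lambda\ge4J$, every probability in $\sigma$ is at most $4Je^{-\ell_j/2}\le e^{-\ell_j/4}\le1/2$. So $s(\sigma)\ge\ell_j/4$, and every action has $\err_\sigma\ge1/2$. By \eqref{eq:kappa}, some action $a$ satisfies $\Ent_\sigma(a)\ge\ell_j/(8\kappa)$.

Let $D$ be the dominant cell of $a$. Then $\sigma(\cY\setminus D)\le4J\cdot20\eta<1/e$, and hence
\[
\psi(\sigma(D))\le1-\sigma(D)=\sum_{C\ne D}\sigma(C)\le\sum_{C\ne D}\psi(\sigma(C)),
\]
where $C$ ranges over the cells of $a$ with $\sigma(C)>0$. Therefore
\begin{equation}\label{eq:minor}
\sum_{C\ne D}\psi(\sigma(C))\ge\frac{\ell_j}{16\kappa}.
\end{equation}
Call a cell $C\ne D$ \emph{crowded} if $\tau(C)>4^J\sigma(C)$. Either the crowded cells or the other cells contribute at least half of the sum in \eqref{eq:minor}.

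Suppose that the crowded cells do. We then charge the top scale. The function $\sqrt u\ln(1/u)$ increases on $(0,e^{-2})$, and $\tau(C)<20\eta<e^{-2}$. So every crowded cell has $\psi(\sigma(C))\le2^{-J}\psi(\tau(C))$, and
\[
\Ent_\tau(a)\ge\frac{2^J\ell_j}{32\kappa}\ge\frac{\ell_J}{16\kappa}.
\]
Since $B_J(\tau)=\cY$, assumption \eqref{eq:accurate} gives $\Pr[Z_J\ne Y]\le1/\Lambda$. By Fano's inequality, $\Ent(Y\mid Z_J)\le(1+\ln\Lambda+\ln k)/\Lambda\le2\ell_J/\Lambda$. Hence
\[
I_J(a)\ge\Ent_\tau(a)-\Ent(Y\mid Z_J)\ge\frac{\ell_J}{16\kappa}-\frac{2\ell_J}\Lambda\ge\frac{\ell_J}\Lambda.
\]

Suppose instead that the cells that are not crowded contribute at least half. For $C\ne D$, put $g(C)=\ln\frac1{44J\tau(C)}$. Since $\tau(C)<1/(120J)$, we have $g(C)\ge\ln(120/44)>1$. If $C$ is not crowded, then
\[
\ln\frac1{\sigma(C)}\le g(C)+\ln(44J)+J\ln4\le g(C)+6J\le7J\,g(C).
\]
Thus $\sum_{C\ne D}\sigma(C)g(C)\ge\ell_j/(224\kappa J)$, and Lemma~\ref{lem:small} gives
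\[
I_j(a)\ge\frac{\tau(G)}2\sum_{C\ne D}\sigma(C)g(C)\ge\frac{\ell_j}{1792\,\kappa J^2}\ge\frac{\ell_j}\Lambda.
\]
Both conclusions suffice, because $\err_\tau(a)\le1$.
\end{proof}

\subsection{Proofs of the technical lemmas}\label{sec:technical}
\begin{proof}[Proof of Lemma~\ref{lem:small}]
Write $Z=Z_j$. Let $G$ consist of the labels $y\in S_j$ with $\tau(y)>0$ for which
\[
\Pr[Y=Z=y]\ge\tau(y)/2\qquad\text{and}\qquad\Pr[Z=y]\le8\tau(y)/\beta.
\]
A label that violates the first condition has $\tau(y)<2\Pr[Y=y,\ Z\ne y]$. By \eqref{eq:accurate}, the labels of $S_j$ that do so have total mass at most $2\epsilon/\Lambda\le\beta\epsilon/4$. Since $y_0\in B_j(\tau)$, assumption \eqref{eq:accurate} also gives $\Pr[Z\ne y_0]\le\epsilon+\epsilon/\Lambda\le2\epsilon$. So the labels of $S_j$ that violate the second condition have total mass at most $(\beta/8)\cdot2\epsilon$. Hence $\tau(G)\ge\beta\epsilon/2$.

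Fix an action $a$ and a label $y\in G$. Put $p=\Pr[Y\in C_a(y)\mid Z=y]$ and $p'=\tau(C_a(y))$. The two conditions give $p\ge\beta/16$ and $p\Pr[Z=y]\ge\tau(y)/2$. Let $D_y$ be the relative entropy of the law of $\phi(a,Y)$ given $Z=y$ with respect to its unconditional law. By data processing,
\[
D_y\ge p\ln\frac p{p'}+(1-p)\ln(1-p)\ge p\ln\frac p{ep'}.
\]
Since $D_y\ge0$ and $16e<44$, it follows that
\[
\Pr[Z=y]\,D_y\ge\frac{\tau(y)}2\ln^+\frac\beta{44p'}.
\]
The mutual information is the sum of the nonnegative terms $\Pr[Z=y]\,D_y$ over all values $y$ of $Z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balanced}]
The event $E=\{Z\in U\}$ has probability at least $0.9\,\tau(U)$. So $\Pr[Y\notin U\mid E]\le1/9$, whereas $\Pr[Y\notin U]\ge1/2$. The signal determines whether $Y\in U$. By data processing and Pinsker's inequality,
\[
\Inf(Z;\phi(a,Y))\ge\Pr[E]\cdot2\Bigl(\frac12-\frac19\Bigr)^2\ge\frac{\tau(U)}4.\qedhere
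\]
\end{proof}

\section{The role of information}\label{sec:info}
\subsection{The upper bound}
The following theorem implies the upper bound of Theorem~\ref{thm:main} and the first claim of Theorem~\ref{thm:adap}.

\begin{theorem}\label{thm:upper}
For every feedback model and every pattern class $\cP$, we have $\opt{strong}(\cP)\le5\Lambda J\cdot\LD(\cP)$.
\end{theorem}
\begin{proof}
Let $d=\LD(\cP)$, which we may assume is finite. By Lemma~\ref{lem:dual}, it suffices to give a learner for the dual game.

Let $\tau_t$ be the law of $y_t$ given $F_t$, and let $\epsilon_t$ be the mass it puts outside its mode. For $j\in[J]$, let $Z_{j,t}$ be the prediction of the hidden copy attached to the lists $B_j(\tau_t)$, and let
\[
e_{j,t}=\Pr[y_t\in B_j(\tau_t),\ y_t\ne Z_{j,t}\mid F_t].
\]
The learner is described in Figure~\ref{fig}. It is well defined by induction on $t$: its rules for the earlier rounds determine the joint law of $F_t,y_t,Z_{1,t},\dots,Z_{J,t}$.

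\begin{figure}[ht]
\begin{tcolorbox}
\textbf{Initialize:} $W$ is the empty sequence.

\medskip
\textbf{For $t=1,2,\dots$, apply the first rule that fits:}
\begin{enumerate}
\item If $\epsilon_t=0$, or $e_{j,t}>\epsilon_t/\Lambda$ for some $j$, predict the mode of $\tau_t$.
\item If at least two labels have probability at least $1/\Lambda$ under $\tau_t$, predict one of them that differs from $\Full(W,x_t)$. If the prediction is right, append $(x_t,y_t)$ to $W$.
\item Play the action given by Lemma~\ref{lem:round} for the law of $(y_t,Z_{1,t},\dots,Z_{J,t})$ given $F_t$.
\end{enumerate}
\end{tcolorbox}
\caption{The learner for the dual game.}\label{fig}
\end{figure}

Let $M$ be the expected number of mistakes. We bound the contribution of each rule.

Under Rule~1, the conditional probability of a mistake is $\epsilon_t\le\Lambda\sum_je_{j,t}$. By the first claim of Lemma~\ref{lem:budget}, these rounds contribute at most $\Lambda Jd$.

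Under Rule~2, the sequence $W$ grows with conditional probability at least $1/\Lambda$. By \eqref{eq:short}, its length never exceeds $d$. So the expected number of these rounds is at most $\Lambda d$.

Under Rule~3, the assumptions of Lemma~\ref{lem:round} hold. So these rounds contribute at most
\[
\sum_{j=1}^J\frac\Lambda{\ell_j}\sum_t\Inf(Z_{j,t};f_t\mid F_t).
\]
Apply Lemma~\ref{lem:budget} with $K=e^{\ell_j}$ and $\gamma=\Lambda^{-2}$. Since $\ln(1/\gamma)=\ell_1\le\ell_j$, the inner sum is at most $2d\ell_j+2M/\Lambda^2$. The contribution is therefore at most $2\Lambda Jd+2JM/\Lambda$.

Altogether $M\le4\Lambda Jd+(2J/\Lambda)M$. Since $M$ is finite and $2J/\Lambda\le1/5$, we get $M\le5\Lambda Jd$.
\end{proof}

\subsection{The lower bound}
Applying the next theorem to a distribution that nearly attains the supremum in \eqref{eq:kappa} completes the proof of Theorem~\ref{thm:main}.

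\begin{theorem}\label{thm:lower}
For every feedback model and every distribution $\tau$ that is not a point mass, there is a finite concept class $\cH$ with $\LD(\cH)\ge1$ and
\[
\opt{obl}(\cH)\ge\frac{s(\tau)\cost(\tau)}{200}\,\LD(\cH).
\]
\end{theorem}
\begin{proof}
Write $s=s(\tau)$, $c=\cost(\tau)$ and $v=sc$. The class of constant functions has Littlestone dimension $1$ and mistake bound at least $1/2$. So we may assume that $v>100$.

\paragraph{Case 1: $s\le2\ln v$.}
We again use the constant functions. If $\epsilon\le1/2$, then Lemma~\ref{lem:range} gives $v\le2\log_2v$, which is false. So every label has mass less than $1/2$.

Every action has $\Ent_\tau(a)\le1/c\le(2\ln v)/v<\ln2$. Hence it has a cell of mass $1-\delta>1/2$. This cell contains more than one label, so it is a wrong cell. Moreover,
\[
\hb(\delta)\le\frac{2\ln v}v<\psi(4/v)\le\hb(4/v),
\]
and so $\delta\le4/v$. Lemma~\ref{lem:repeat} now gives at least $\frac12\lfloor v/8\rfloor\ge v/200$ expected mistakes.

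\paragraph{Case 2: $v<e^{s/2}$.}
Let $d$ be a large integer, and put $n=\lceil e^{ds}\rceil$ and $T=\lceil dv/\epsilon\rceil$. The domain is $[T]$. Let $\cH=\{h_1,\dots,h_n\}$, where all values $h_i(t)$ are drawn independently from $\tau$. We claim that the following two properties hold with probability tending to $1$ as $d\to\infty$.
\begin{enumerate}[(a)]
\item For all $i\ne i'$, fewer than $6d$ instances $t$ satisfy $h_i(t)=h_{i'}(t)\ne y_0$.
\item Let $t\le T$ and $C_1,\dots,C_{t-1}\subset\cY$. Suppose that $V=\{i:h_i(u)\in C_u\text{ for all }u<t\}$ has size at least $\sqrt n$. Let $\tau'$ be the law of $h_i(t)$ for a uniform $i\in V$. Then every action satisfies
\begin{equation}\label{eq:typical}
\err_{\tau'}(a)\ge\tfrac12\max\{\epsilon,\ c\,\Ent_{\tau'}(a)\}.
\end{equation}
\end{enumerate}

For (a), two independent samples from $\tau$ coincide outside $y_0$ with probability at most $\epsilon e^{-s}$. Since $T\epsilon\le2dv$, a fixed pair violates (a) with probability at most
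\[
\binom T{6d}(\epsilon e^{-s})^{6d}\le\Bigl(\frac{2e\,v\,e^{-s}}6\Bigr)^{6d}\le e^{-3ds}.
\]
There are at most $n^2\le4e^{2ds}$ pairs.

For (b), the distribution $\tau$ itself satisfies \eqref{eq:typical} strictly for every action. By continuity, there is a $\xi>0$, independent of $d$, such that \eqref{eq:typical} holds whenever $\|\tau'-\tau\|_\infty\le\xi$. For fixed $t$ and $C_1,\dots,C_{t-1}$, the set $V$ is independent of the values at instance $t$. By Hoeffding's inequality and a union bound, (b) fails with probability at most $T2^{kT}\cdot2k\exp(-2\xi^2\sqrt n)$. This tends to $0$, since $T$ is linear in $d$ and $n$ is exponential in $d$.

Fix a class with both properties. Consider the full-information learner that repeats known labels and predicts $y_0$ on new instances, until only one index is consistent with the data. By (a), it makes at most $6d$ mistakes. So $\LD(\cH)\le6d$.

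Now draw the target index uniformly, and present the instances $1,\dots,T$ in order. Fix a deterministic learner, and let $M$ be its expected number of mistakes. Before round $t$, the target is uniform on the set $V_t$ of indices consistent with the feedback. This set has the form considered in (b). Given the history, the expectation of $\ln|V_t|-\ln|V_{t+1}|$ is exactly $\Ent_{\tau'}(a_t)$.

Let $\nu$ be the number of rounds $t\le T$ with $|V_t|\ge\sqrt n$. Summing \eqref{eq:typical} over these rounds gives
\[
M\ge\frac\epsilon2\,\Ex[\nu]\ge\frac{dv}2\Pr[\nu=T],\qquad
M\ge\frac c2\,\Ex\bigl[\ln n-\ln|V_{\nu+1}|\bigr]\ge\frac{dv}4\Pr[\nu<T].
\]
Hence $M\ge dv/8\ge v\,\LD(\cH)/48$. The bound extends to randomized learners by averaging. Since $dv/8>0$, the class contains at least two functions, and so $\LD(\cH)\ge1$.
\end{proof}

\subsection{Specific feedback models}\label{sec:examples}
For some models a single scale suffices, and then the factor $J^3$ can be avoided. Let $c(\phi)=\sup_\tau\cost(\tau)$.

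\begin{proposition}\label{prop:single}
For every pattern class $\cP$, we have $\opt{strong}(\cP)=O(c(\phi)\log k\cdot\LD(\cP))$.
\end{proposition}
\begin{proof}
Write $c=c(\phi)$ and $d=\LD(\cP)$. The uniform distribution on two labels gives $c\ge1/2$, and Lemma~\ref{lem:range} gives $c\le\kappa/\ln2\le3k$. So we can choose $\lambda=O(c\log k)$ with $\lambda\ge10$ and $(1+\ln\lambda+\ln k)/\lambda\le1/(4c)$.

In the dual game, consider one hidden copy with $B_t=\cY$. Let $\tau_t$ and $\epsilon_t$ be as before, and let $e_t=\Pr[Z_t\ne y_t\mid F_t]$. Write $I_t$ for the mutual information between $Z_t$ and $f_t$ under the conditional law given $F_t$.
\begin{itemize}
\item If $e_t\ge\epsilon_t/\lambda$, predict the mode.
\item Otherwise, if $\epsilon_t\le1/2$, again predict the mode. Lemma~\ref{lem:balanced} with $U=\cY\setminus\{y_0\}$ gives $I_t\ge\epsilon_t/4$.
\item Otherwise, play an action attaining $\cost(\tau_t)$. Its entropy is at least $1/(2c)$, so Fano's inequality gives $I_t\ge1/(4c)$.
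\end{itemize}
In each case, the conditional probability of a mistake is at most $\lambda e_t+8cI_t$. Lemma~\ref{lem:budget} with $\gamma=1/(32c)$ gives $M\le\lambda d+8cd\ln(32ck)+M/2$. Now apply Lemma~\ref{lem:dual}.
\end{proof}

We can now verify Table~\ref{tab}. All its lower bounds come from Theorem~\ref{thm:lower}.

\paragraph{Bandit feedback.}
The uniform distribution has $s(\tau)=\ln k$ and $\cost(\tau)=(1-1/k)/\hb(1/k)=\Omega(k/\ln k)$. Together with Lemma~\ref{lem:range}, this gives $\kappa=\Theta(k)$ and $J=O(1)$. By Theorem~\ref{thm:main}, the price is $\Theta(k)$.

\paragraph{Comparisons.}
There are three signals, so the uniform distribution gives $\kappa=\Omega(\log k)$. If $a$ predicts a median of $\tau$, then each wrong cell has mass at most $1/2$, and $\Ent_\tau(a)\ge\err_\tau(a)\ln2$. So $c(\phi)\le1/\ln2$, and Proposition~\ref{prop:single} gives the upper bound.

\paragraph{The position of the first error.}
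Under the uniform distribution on $[q]^N$, the signal is a truncated geometric variable. Its entropy is at most $\hb(1/q)/(1-1/q)=O((\ln q)/q)$. Since $s(\tau)=N\ln q$, we get $\kappa=\Omega(Nq)$.

By Proposition~\ref{prop:single}, it remains to show that $c(\phi)=O(q/\ln q)$. If $\epsilon\le1/2$, use Lemma~\ref{lem:range}. Otherwise, take the longest prefix of mass more than $1/2$. It has length less than $N$, and one of its one-letter extensions has mass in $[1/(2q),1/2]$. Predicting any string that begins with this extension reveals whether the label does too. So the entropy is at least $\hb(1/(2q))=\Omega((\ln q)/q)$.

\paragraph{Chosen coordinates.}
An action consists of a prediction and a set of $m$ coordinates, where $1\le m\le N$. There are at most $2q^m$ signals, so the uniform distribution gives $\kappa\ge N/(4m)$. For any $\tau$, Han's inequality gives $m$ coordinates with joint entropy at least $(m/N)\Ent(Y)\ge(m/N)\,\epsilon\,s(\tau)$. Inspecting them while predicting the mode shows that $\kappa\le N/m$. Now apply Theorem~\ref{thm:main}.

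\paragraph{Distances.}
Let $k\ge8$, and let $\cY$ consist of $k-1$ points on a circle together with its center. The distances to three points of the circle determine the label. So $\srch(\phi)\le3$, and \eqref{eq:old} gives the upper bound.

For the lower bound, let $\tau$ spread mass $\epsilon=1/\ln k$ uniformly on the circle and put the rest on the center. Predicting the center has ratio $\epsilon/\hb(\epsilon)\ge1/(1+\ln\ln k)$. Every other action has error at least $1/2$ and entropy at most $\Ent(Y)\le2$. Since $s(\tau)\ge\ln(k-1)$, we get $\kappa=\Omega(\log k/\log\log k)$.

\section{The role of adaptivity}\label{sec:adap}
We now prove the separation in Theorem~\ref{thm:adap}. Let $q$ be large and even, and let $\cY=[q]^2$. The learner is told whether it was right, and sees one coordinate of its choice. By Section~\ref{sec:examples}, $\kappa(\phi)\le2$.

Let $n=q/2$. The class $\cI$ has a concept $h_\theta$ for each $\theta\in\{n+1,\dots,q\}$. Its instances are all injections $x\colon\{n+1,\dots,q\}\to\cY$, and $h_\theta(x)=x(\theta)$. One label identifies the concept, so $\LD(\cI)=1$.

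\begin{proposition}
Both $\opt{obl}(\cI)$ and $\opt{strong}(\cI)$ are $\Theta(\log\log q)$.
\end{proposition}
\begin{proof}
In the dual game, predict the mode and inspect the coordinate of larger posterior entropy. Given the instance, the label and the target determine each other. So each round reduces the expected posterior entropy of the target by a factor of at least two. The probability of a mistake is at most this entropy divided by $\ln2$. Hence the expected number of mistakes is at most $\sum_{t\ge1}\min\{1,2^{1-t}\log_2n\}=O(\log\log q)$. Lemma~\ref{lem:dual} gives the upper bound.

For the lower bound, let $r=\lfloor\log_2\log_2n\rfloor$. Identify $2^{2^r}$ of the concepts with the Boolean functions on $\{0,1\}^r$, and draw the target uniformly among them. For $t\le r$, let $x_t$ map each such function to the pair of its restrictions to $\{u:u_t=0\}$ and $\{u:u_t=1\}$, each encoded in $[q]$. Extend $x_t$ arbitrarily to an injection.

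Fix a deterministic learner. Consider a modified game in which it sees the coordinate it asked for, but is always told that it was wrong. Before round $t$, there is a subcube of $2^{r-t+1}$ points on which the target is still uniformly random. So the prediction in round $t$ is right with probability at most $2^{-2^{r-t+1}}$. These probabilities sum to less than $1/3$. If no prediction is right, the modified game coincides with the real one. So the expected number of mistakes is at least $2r/3$.
\end{proof}

\begin{proposition}
We have $\opt{weak}(\cI)=\Omega(\log q/\log\log q)$.
\end{proposition}
\begin{proof}
Let $m=\lceil\log_2q\rceil\le n$, and let $V$ be the set of concepts consistent with the feedback so far. While $|V|\ge10m^2$, the adversary presents the following injection.
\begin{itemize}
\item Some $m^2$ concepts of $V$ receive the $m^2$ labels in $[m]^2$.
\item The rest of $V$ is split as evenly as possible into $2m$ groups, two for each $u\in[m]$. In the first of these two, $h_\theta$ receives the label $(u,\theta)$, and in the second it receives $(\theta,u)$.
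\item Each $h_\theta\notin V$ receives $(\theta,\theta)$.
\end{itemize}
The adversary then draws $y_t$ uniformly from $[m]^2$, which weak realizability permits. The learner is right with probability at most $1/m^2$.

If the learner is wrong, then its signal is consistent with an entire group, except possibly for one concept whose label it predicted. So at least $\lfloor(|V|-m^2)/(2m)\rfloor-1\ge|V|/(4m)$ concepts remain. As long as the learner errs, the adversary can therefore continue for $T=\lfloor\log_{4m}(n/(10m^2))\rfloor\le m$ rounds. All $T$ predictions are wrong with probability at least $1-1/m$.
\end{proof}

\section{The role of randomness}\label{sec:rand}
The next proposition uses the weighted-copies scheme of~\cite{AL}. It implies the upper bound in \eqref{eq:old}.

\begin{proposition}\label{prop:det}
Let $\cH$ be a concept class, and let $R=\min\{\opt{obl}(\cH),\srch(\phi)\}$. Then
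\[
\opt{det}(\cH)\le(8R+4)\ln(2k)\cdot\LD(\cH).
\]
\end{proposition}
\begin{proof}
Put $\delta=1/(4R+2)$, and let $\cY_x=\{h(x):h\in\cH\}$. For every distribution $\tau$ on $\cY_x$, some action has all its wrong cells of mass less than $1-\delta$. Otherwise, Lemma~\ref{lem:repeat} would force $\frac12\lfloor2R+1\rfloor>R$ expected mistakes on sequences that are realizable both by $\cH$ and by a constant function.

We may assume that $\Full(\cdot,x)$ always lies in $\cY_x$. The learner keeps weighted copies of $\Full$, starting with one copy of weight $1$. In each round, their votes define a distribution $\tau$, and the learner plays an action as above. After a mistake, each copy whose vote lies outside the observed cell is replaced by $k$ copies. Each of these is updated with a different label for the current instance, and receives a $1/(2k)$ fraction of the old weight. Nothing else changes.

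Each mistake multiplies the total weight by at most $1-\delta/2$. By \eqref{eq:short}, the copy that has always received true labels is updated at most $\LD(\cH)$ times. So after $M$ mistakes, $(2k)^{-\LD(\cH)}\le e^{-\delta M/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
If $\LD(\cH)\ge1$, then $R\ge1/2$. The upper bounds follow from Proposition~\ref{prop:det}, since $\srch(\phi)\le\price{obl}(\phi)$ and $\LD(\cH)\le2\,\opt{obl}(\cH)$.

For the class $\cI$, the adversary splits the set $V$ of consistent concepts into two halves. It gives $h_\theta$ the label $(1,\theta)$ in one half, $(\theta,1)$ in the other, and $(\theta,\theta)$ outside $V$. It tells the deterministic learner that it was wrong and that the inspected coordinate equals $1$. While $|V|\ge6$, this leaves at least $\lfloor|V|/2\rfloor-1\ge|V|/4$ consistent concepts. So the adversary forces $\Omega(\log q)$ mistakes, and any surviving concept realizes the whole interaction.
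\end{proof}

\section{Open questions and future work}
\subsection{Open questions}
\paragraph{The exponent of $\log\log k$.}
The largest possible ratio between $\price{obl}(\phi)$ and $\kappa(\phi)$ is $\Omega(\log\log k)$ and $O((\log\log k)^3)$. What is its order? Does a formula that treats all scales jointly give the price up to a constant for every $\phi$?

\paragraph{Deterministic learners and weak realizability.}
Theorem~\ref{thm:rand} determines these two prices only up to a factor of $O(\log k)$. The class $\cI$ shows that $\kappa$ is not the right parameter for either of them. What replaces it?

\subsection{Future research}
\paragraph{Noisy and set-valued feedback.}
Lemma~\ref{lem:round} relies on the signal being a function of the action and the label. Noisy signals, and the multilabel model of~\cite{DH}, are not covered.

\paragraph{An explicit learner.}
Our learner is obtained from the minimax theorem. It would be useful to have a direct algorithm, for example one that maintains weighted copies of $\Full$ at each scale.

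\end{document}
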